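# A SHORT PROOF OF STRONG CONVERGENCE FOR THE HYBRID INERTIAL CONTRACTION PROJECTION METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Truong, Kim and Anh, under its original assumptions on the parameters. The theorem states that their hybrid inertial contraction projection algorithm converges strongly to the solution of a strongly monotone, Lipschitz continuous variational inequality in a real Hilbert space. The feasible set is the common fixed point set of a sequence of demicontractive mappings satisfying the condition $(Z)$. One inequality shows that the steps which fail to contract the distance to the solution end closer and closer to that solution. The proof needs no a priori bound on the sequence of iterates and no subsequence lemma of Maingé or Saejung–Yotkaew type.

*2020 Mathematics Subject Classification:* 47J25, 47J20, 47H09, 65K15.

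*Keywords:* Variational inequality, common fixed point, demicontractive mapping, inertial method, strong convergence.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Given an operator $A:\mathcal H\to\mathcal H$ and a nonempty closed convex set $C\subset\mathcal H$, the variational inequality $\mathrm{VI}(C,A)$ asks for $x^*\in C$ with

$$\langle A(x^*),x-x^*\rangle\ge0,\quad\forall x\in C.$$

When $C$ is the set $\Omega:=\bigcap_{k\ge1}\mathrm{Fix}(S_k)$ of common fixed points of mappings $S_k:\mathcal H\to\mathcal H$, the problem is denoted by $\mathrm{VIF}(\Omega,A)$. One then wants to solve it by evaluating the $S_k$, without projecting onto $\Omega$.

For strongly monotone and Lipschitz continuous $A$, Yamada [12] did this for nonexpansive mappings by the hybrid steepest-descent method. Yamada and Ogura [13] extended the method to certain quasinonexpansive mappings. Truong, Kim and Anh [10] combined it with the inertial extrapolation of Polyak [8] and proved strong convergence for a sequence of demicontractive mappings satisfying the condition $(Z)$. A viscosity scheme of the same shape, for nonexpansive mappings, was studied by Jailoka, Suantai and Hanjing [5].

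The difficulty in such theorems is that $\|x^k-x^*\|$ need not decrease. The standard remedy, due to Maingé [7], treats separately the case where this sequence is eventually monotone and the case where it increases infinitely often. Aoyama, Kimura and Kohsaka [1] used it for a Halpern iteration under the condition $(Z)$; see [2] for a viscosity version. Saejung and Yotkaew [9, Lemma 2.6] packaged the two cases, together with a lemma of Xu [11], as one statement on real sequences. The recent analysis of the Halpern iteration in $\mathbb R^n$ by Barros et al. [3] also passes through boundedness and a scalar lemma with a hypothesis on subsequences.

The proof in [10], which is the only earlier proof of this theorem known to us, follows the same pattern. It bounds the iterates by induction, derives a second recursion for the squared distances, and collects the inertial terms in an error sequence. It then verifies the hypothesis of the Saejung–Yotkaew lemma.

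Our aim is to prove the same theorem without these stages. Let $w^k$ be the extrapolated point and $\gamma_k$ the vanishing step size. For a small constant $c>0$, consider the indices at which

$$\|x^{k+1}-x^*\|\le(1-c\gamma_k)\|w^k-x^*\| \tag{1.1}$$

fails. Along these indices, the single inequality (3.7) below gives boundedness, vanishing residuals and convergence to $x^*$. At all other indices, (1.1) is already the contraction we need.

The idea of exploiting steps that make no progress is Maingé's. The simplification comes from the form of the test (1.1). Because it contains the factor $1-c\gamma_k$, no separate analysis of a monotone case remains. Because it compares $x^{k+1}$ with $w^k$ instead of $x^k$, inertia enters only through one triangle inequality. The other ingredients are familiar: the one-step estimate (3.6) also occurs in [10], the way of applying $(Z)$ along a subsequence comes from [1, Lemma 3.6], and the closing product estimate is the usual one behind Xu's lemma. Dividing a residual term by the step size is likewise a known device for Halpern-type methods.

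Section 2 contains the definitions and proves two standard facts. Section 3 states the algorithm and proves its convergence. Section 4 gives an example in which (1.1) fails at every large index. We take for granted only the Banach contraction principle, the basic properties of the metric projection, and the existence of weakly convergent subsequences of bounded sequences.

## 2. Preliminaries

We write $I$ for the identity mapping. For $x,y\in\mathcal H$ and $t\in[0,1]$, expanding the squares gives

$$\|(1-t)x+ty\|^2+t(1-t)\|x-y\|^2=(1-t)\|x\|^2+t\|y\|^2. \tag{2.1}$$

**Definition 2.1.** Let $\xi\in[0,1)$. We call $S:\mathcal H\to\mathcal H$ *$\xi$-demicontractive* if $\mathrm{Fix}(S)\neq\emptyset$ and

$$\|Sx-p\|^2\le\|x-p\|^2+\xi\|x-Sx\|^2,\quad\forall x\in\mathcal H,\ p\in\mathrm{Fix}(S).$$

**Definition 2.2.** A sequence $\{S_k\}$ with $\Omega=\bigcap_k\mathrm{Fix}(S_k)\ne\emptyset$ satisfies the *condition $(Z)$* if $\Omega$ contains all weak cluster points of each bounded sequence $\{y^k\}$ with $\|y^k-S_ky^k\|\to0$.

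**Definition 2.3.** Let $\beta,L>0$. An operator $A:\mathcal H\to\mathcal H$ is

(1) *$\beta$-strongly monotone* if $\langle A(x)-A(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in\mathcal H$;

(2) *$L$-Lipschitz continuous* if $\|A(x)-A(y)\|\le L\|x-y\|$ for all $x,y\in\mathcal H$.

The metric projection $Pr_C$ onto a nonempty closed convex set $C$ is $1$-Lipschitz continuous. A point $p\in C$ equals $Pr_C(x)$ exactly when $\langle x-p,y-p\rangle\le0$ for all $y\in C$.

The next two lemmas are classical; compare [4, 6] for the first and [12] for the second.

**Lemma 2.4.** *Let $S$ be $\xi$-demicontractive, let $0<\alpha\le1-\xi$, and put $\bar S=(1-\alpha)I+\alpha S$. Then $\|\bar Sx-p\|\le\|x-p\|$ for all $x\in\mathcal H$ and $p\in\mathrm{Fix}(S)$. Moreover, $\mathrm{Fix}(S)$ is closed and convex.*

*Proof.* By (2.1) and Definition 2.1,

$$\|\bar Sx-p\|^2\le\|x-p\|^2-\alpha(1-\alpha-\xi)\|x-Sx\|^2\le\|x-p\|^2.$$

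Conversely, a point $p$ with $\|\bar Sx-p\|\le\|x-p\|$ for all $x$ is fixed by $S$, as one sees by taking $x=p$. For each $x$, this inequality in $p$ defines a closed half-space or all of $\mathcal H$, and $\mathrm{Fix}(S)$ is the intersection of these sets. □

**Lemma 2.5.** *Let $A$ be $\beta$-strongly monotone and $L$-Lipschitz continuous, and let $\lambda>0$ satisfy $\delta:=\sqrt{1-2\lambda\beta+\lambda^2L^2}<1$. Then*

$$\|x-y-\lambda(A(x)-A(y))\|\le\delta\|x-y\|,\quad\forall x,y\in\mathcal H,$$

*and $\mathrm{VI}(C,A)$ has exactly one solution for every nonempty closed convex set $C$.*

*Proof.* The square of the left side is

$$\|x-y\|^2-2\lambda\langle A(x)-A(y),x-y\rangle+\lambda^2\|A(x)-A(y)\|^2\le\delta^2\|x-y\|^2.$$

Hence $Pr_C(I-\lambda A)$ is a contraction. Its fixed points are exactly the solutions of $\mathrm{VI}(C,A)$, so the Banach principle applies. □

## 3. Algorithm and its convergence

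The assumptions and the algorithm are those of [10].

$(A_1)$ The operator $A$ is strongly monotone with constant $\beta$ and Lipschitz continuous with constant $L$.

$(A_2)$ Each $S_k$ is $\xi_k$-demicontractive, the set $\Omega$ is nonempty, and $\{S_k\}$ satisfies the condition $(Z)$.

$(A_3)$ The parameters are positive, and there are constants $c_1,c_2,\eta$ and $a\in(0,1)$ such that, for all $k$,

$$\begin{cases}
0<c_1\le\beta_k\le c_2<1,\quad \mu_k\le\eta,\\[2pt]
\alpha_k\le1-\xi_k,\quad \inf_k\alpha_k>0,\\[2pt]
\gamma_k<1,\quad \gamma_k\to0,\quad \sum_k\gamma_k=\infty,\quad \tau_k/\gamma_k\to0,\\[2pt]
\beta/L^2<\lambda_k<2\beta/L^2,\quad \sqrt{1-2\lambda_k\beta+\lambda_k^2L^2}<1-a.
\end{cases}\tag{3.1}$$

**Algorithm 3.1. (Hybrid inertial contraction projection algorithm [10])**

**Initialization:** Choose any $x^0,x^1\in\mathcal H$, and write $\bar S_k=(1-\alpha_k)I+\alpha_kS_k$.

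**Iterative steps:** For $k=1,2,\dots$, perform the following two steps.

**Step 1.** Put $\theta_k=\mu_k$ if $x^k=x^{k-1}$, and otherwise put

$$\theta_k=\min\left\{\mu_k,\frac{\tau_k}{\|x^k-x^{k-1}\|}\right\}. \tag{3.2}$$

**Step 2.** Put

$$\begin{cases}
w^k=x^k+\theta_k(x^k-x^{k-1}),\\
z^k=(1-\gamma_k)\bar S_kw^k+\gamma_k[w^k-\lambda_kA(w^k)],\\
x^{k+1}=(1-\beta_k)\bar S_kw^k+\beta_k\bar S_kz^k.
\end{cases}\tag{3.3}$$

We now prove the main theorem of [10].

**Theorem 3.2.** *Under $(A_1)$–$(A_3)$, the problem $\mathrm{VIF}(\Omega,A)$ has exactly one solution $x^*$, and every sequence $\{x^k\}$ produced by Algorithm 3.1 converges to $x^*$ in norm.*

*Proof.* By Lemmas 2.4 and 2.5, $\Omega$ is closed and convex, and $x^*$ exists and is unique. Moving the origin to $x^*$ replaces $A$ by $A(\cdot+x^*)$ and $S_k$ by $S_k(\cdot+x^*)-x^*$, which preserves the assumptions and the algorithm. So we may assume $x^*=0$. Put

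$$g=A(0),\quad u^k=\bar S_kw^k,\quad v^k=\bar S_kz^k,\quad \Lambda=\frac{2\beta}{L^2},\quad c=\frac{ac_1}{4}.$$

Then $\langle g,p\rangle\ge0$ for all $p\in\Omega$, and Lemma 2.4 gives $\|u^k\|\le\|w^k\|$ and $\|v^k\|\le\|z^k\|$.

**(a) One step.** We have

$$z^k+\gamma_k\lambda_kg=(1-\gamma_k)u^k+\gamma_k\big[w^k-\lambda_k(A(w^k)-A(0))\big].$$

By Lemma 2.5, the bracket has norm at most $(1-a)\|w^k\|$. Hence

$$\|z^k+\gamma_k\lambda_kg\|\le(1-a\gamma_k)\|w^k\|, \tag{3.4}$$

and in particular

$$\|z^k\|\le\|w^k\|+\gamma_k\Lambda\|g\|. \tag{3.5}$$

Squaring (3.4) gives $\|z^k\|^2\le(1-a\gamma_k)\|w^k\|^2-2\gamma_k\lambda_k\langle g,z^k\rangle$. Therefore, by (2.1),

$$\begin{aligned}
\|x^{k+1}\|^2+\beta_k(1-\beta_k)\|u^k-v^k\|^2&\le(1-\beta_k)\|w^k\|^2+\beta_k\|z^k\|^2\\
&\le(1-a\beta_k\gamma_k)\|w^k\|^2-2\beta_k\gamma_k\lambda_k\langle g,z^k\rangle.
\end{aligned}\tag{3.6}$$

**(b) The steps that do not contract.** Let

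$$J=\{k\ge1:\ \|x^{k+1}\|>(1-c\gamma_k)\|w^k\|\}.$$

We claim that, if $J$ is infinite, then $x^{k+1}\to0$ as $k\to\infty$ in $J$.

For $k\in J$ we have $\|x^{k+1}\|^2\ge(1-2c\gamma_k)\|w^k\|^2\ge(1-\frac a2\beta_k\gamma_k)\|w^k\|^2$. Inserting this in (3.6) and dividing by $\beta_k\gamma_k$, we obtain

$$\frac a2\|w^k\|^2+\frac{1-c_2}{\gamma_k}\|u^k-v^k\|^2\le-2\lambda_k\langle g,z^k\rangle,\quad\forall k\in J. \tag{3.7}$$

By (3.5), the right side is at most $2\Lambda\|g\|(\|w^k\|+\Lambda\|g\|)$, while the left side is at least $\frac a2\|w^k\|^2$. Thus $w^k$ is bounded on $J$, and so are $z^k$, $u^k$ and $A(w^k)$.

Since $\gamma_k\to0$, (3.7) now gives $u^k-v^k\to0$ along $J$. Also $z^k-u^k=\gamma_k[w^k-\lambda_kA(w^k)-u^k]\to0$ along $J$. As $\inf_k\alpha_k>0$, it follows that

$$\|z^k-S_kz^k\|=\alpha_k^{-1}\|z^k-v^k\|\to0\quad\text{along }J.$$

Apply $(Z)$ to the sequence that equals $z^k$ for $k\in J$ and equals the common fixed point $0$ for $k\notin J$. It shows that every weak cluster point $p$ of $\{z^k\}_{k\in J}$ lies in $\Omega$, and so satisfies $\langle g,p\rangle\ge0$. Since $\{z^k\}_{k\in J}$ is bounded, this gives $\liminf_{k\in J}\langle g,z^k\rangle\ge0$.

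As $0<\lambda_k<\Lambda$, (3.7) forces $w^k\to0$ along $J$. Then $z^k\to0$ along $J$ by (3.5), and the claim follows from $\|x^{k+1}\|\le\max\{\|w^k\|,\|z^k\|\}$.

**(c) Conclusion.** Fix $\varepsilon>0$. By (3.1) and (b), whether $J$ is finite or not, there is $N$ such that $\tau_k\le c\gamma_k\varepsilon$ for all $k\ge N$, and $\|x^{k+1}\|\le\varepsilon$ for all $k\ge N$ in $J$. Step 1 of the algorithm gives $\|w^k\|\le\|x^k\|+\tau_k$. So for $k\ge N$ outside $J$,

$$\|x^{k+1}\|-\varepsilon\le(1-c\gamma_k)\|x^k\|+\tau_k-\varepsilon\le(1-c\gamma_k)(\|x^k\|-\varepsilon).$$

Hence $d_k:=\max\{\|x^k\|-\varepsilon,0\}$ satisfies $d_{k+1}\le(1-c\gamma_k)d_k$ for every $k\ge N$, and

$$d_{k+1}\le d_N\exp\Big(-c\sum_{j=N}^k\gamma_j\Big)\to0.$$

Thus $\limsup_k\|x^k\|\le\varepsilon$. Since $\varepsilon$ was arbitrary, $x^k\to0=x^*$. □

**Remark 3.3.** Parts (a) and (b) hold for arbitrary points $w^k$, and part (c) uses only $\|w^k-x^k\|\le\tau_k$. With the other assumptions unchanged, the theorem therefore holds for any choice of $w^k$ with $\|w^k-x^k\|/\gamma_k\to0$. The restrictions $\mu_k\le\eta$ and $\lambda_k>\beta/L^2$ were not used.

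## 4. An illustrative example

The set $J$ can contain every large index, so part (b) cannot be replaced by a proof that $J$ is finite.

**Example 4.1.** Let $\mathcal H=\mathbb R$, $S_kx=-x$ and $A(x)=x+1$. Then $\xi_k=0$, $\beta=L=1$, $\Omega=\{0\}$, and $(Z)$ holds. The choices

$$\alpha_k=\mu_k=1,\quad\beta_k=\tfrac12,\quad\lambda_k=\tfrac32,\quad a=\tfrac14,\quad\gamma_k=(k+1)^{-1/2},\quad\tau_k=(k+1)^{-2}$$

satisfy (3.1) for $k\ge1$, and (3.3) gives

$$x^{k+1}=\frac{\gamma_k}{4}(3-w^k),\qquad|w^k-x^k|\le\tau_k.$$

By Theorem 3.2, $\{w^k\}$ is bounded, so $x^k=O(k^{-1/2})$. Substituting twice into the recursion yields

$$x^k=\tfrac34k^{-1/2}-\tfrac3{16}k^{-1}+O(k^{-3/2}).$$

Thus $x^{k+1}-w^k=O(k^{-3/2})$, whereas $c\gamma_k|w^k|\sim 3c/(4k)$. Hence $k\in J$ for all large $k$.
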